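# Optimal Causality Regret for Sample Path Causal Influences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schamberg and Coleman estimate the causal influence along a sample path by comparing two sequential predictors, and call the cumulative absolute error the causality regret. We determine the minimax expected causality regret, up to absolute constants, as a function of the horizon, the alphabet size, the directed information and the regrets of the two predictors. Neither assumption of the earlier bound is needed. We show that the earlier bound cannot hold on every individual sequence, and replace it with a computable bound that holds at all times with high probability. For stationary jointly Markov processes with $S$ contexts over fixed alphabets, we show that the minimax causality regret over $n$ rounds has order $\min\{n,\sqrt{Sn}\}$. For fixed $S$, a sequential estimator attains order $\sqrt n$. These results require no mixing and allow the restricted model to have infinite order.

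**Index Terms.** Causality regret, directed information, sequential prediction, minimax estimation, Markov process.

## I. Introduction

Granger [3] proposed to judge the influence of a time series $Y$ on another series $X$ by how much the past of $Y$ helps to predict $X$. Directed information (DI) [4] quantifies this help on average, and so can conceal rare events of great influence. Schamberg and Coleman [1], [2] therefore introduced the sample path measure $C_i=D(p_i\|q_i)$. Here the *complete* distribution $p_i$ is the law of $X_i$ given the whole past, and the *restricted* distribution $q_i$ is its law when the past of $Y$ is withheld.

They estimate $C_i$ by $\hat C_i=D(\hat p_i\|\hat q_i)$, where $\hat p$ and $\hat q$ are sequential predictors with worst case regrets $M_c$ and $M_r$ against two reference classes. Let $p^*,q^*$ be the best reference distributions in hindsight, and let $C_i^*=D(p_i^*\|q_i^*)$. The main theorem of [1] asserts that

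$$
\sum_{i=1}^n|\hat C_i-C_i^*|\le M_c+M_r+\|\vec c_n\|_2\sqrt{M_c/2},\qquad c_i=\sum_x\Big|\log\frac{\hat p_i(x)}{\hat q_i(x)}\Big|, \tag{1}
$$

on every sequence that satisfies two assumptions. The first is that each $c_i$ is finite. The second is

$$
\sum_{i=1}^n\Big|\sum_x p_i^*(x)\log\frac{q_i^*(x)}{\hat q_i(x)}\Big|\le M_r. \tag{2}
$$

When $\hat p=p^*$, the left side of (2) is the very error to be bounded, so the cost of learning the restricted distribution is assumed rather than derived. This raises three questions. What do the two regrets guarantee on their own? What is the best possible guarantee? And what can be achieved for jointly Markov processes, whose restricted distributions generically have infinite memory?

Our contributions are as follows:

- A bound on the expected causality regret for arbitrary processes and predictors, with both assumptions removed (Theorem 1).
- A time-uniform, high probability bound in which $\|\vec c_n\|_2^2$ is replaced by an observable quantity that can be arbitrarily smaller (Theorem 2). A probabilistic statement is necessary, because (1) fails on some sequences (Proposition 1).
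- A lower bound that matches Theorem 1, combined with the trivial bound, for all values of the five parameters (Theorem 3).
- The minimax rate for stationary Markov processes, with no logarithmic factors (Theorem 4).

Section II reviews related work. Section III presents the general bounds, Section IV treats Markov processes, and Section V discusses what remains open. Proofs are in the appendices.

### A. Notation and Definitions

The process $W_i=(X_i,Y_i,Z_i)$ has a finite alphabet, $Z$ is side information, and $k=|\mathcal X|\ge2$. Logarithms are natural unless a base is shown. We write $\vee$ and $\wedge$ for maximum and minimum, $u_+=u\vee0$, and $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

Let $\mathcal F_i=\sigma(W^i)$ and $\mathcal G_i=\sigma(X^i,Z^i)$. Then $p_i(x)=P(X_i=x\mid\mathcal F_{i-1})$ and

$$
q_i(x)=E[p_i(x)\mid\mathcal G_{i-1}]. \tag{3}
$$

The causally conditioned DI is $I_n=\sum_{i\le n}EC_i\le n\log k$. We put $\Lambda(t)=1+\log(nk/t)$, with $0\cdot\Lambda(0)=0$.

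Predictors $\hat p_i$ and $\hat q_i$ are distributions on $\mathcal X$ that are measurable with respect to $\mathcal F_{i-1}$ and $\mathcal G_{i-1}$, respectively. Their realized regrets are

$$
\rho_n^{(c)}=\sum_{i=1}^n\log\frac{p_i(X_i)}{\hat p_i(X_i)},\qquad \rho_n^{(r)}=\sum_{i=1}^n\log\frac{q_i(X_i)}{\hat q_i(X_i)}.
$$

These are at most the worst case regrets whenever the reference classes contain the true distributions.

We measure causality regret against the true causal measure, as in the simulations of [1]:

$$
CR(n)=\sum_{i=1}^n|\hat C_i-C_i|.
$$

An estimator is *sequential* if $\hat C_i$ depends only on $W^{i-1}$, and *retrospective* if it may depend on $W^n$.

## II. Related Work

### A. Causality Regret

The first bound on causality regret [2] assumed (2) and a uniformly bounded log ratio. It was refined to (1) in [1]. The measure has since been discussed in the context of systemic risk [5]. We know of no later improvement of (1) and of no minimax analysis of causality regret.

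### B. Estimation of Averaged Measures

Jiao et al. [6] estimate the DI rate from universal predictors. They obtain error $O(n^{-1/2}\log n)$ when both the pair and the target process are irreducible aperiodic Markov chains. For their divergence-based estimator, which corresponds to the time average of $\hat C_i$, they prove consistency without a rate. Plug-in estimators are analyzed in [7], the bias caused by assuming a Markov marginal is studied in [8], and [9] is a recent survey. Errors of mutual information estimates are related to the log loss of fitted models in [10], [11].

In an averaged measure, errors at different times may cancel. Causality regret allows no such cancellation.

### C. Prediction

Merhav and Feder [12] convert log-loss redundancy into guarantees for bounded losses, and [13] gives high probability versions. These do not cover $C_i$, which is an unbounded function of two distributions adapted to different filtrations. Han, Jiang and Wu [14] predict hidden Markov processes without mixing by marginalizing a joint probability assignment, and we borrow that device.

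We also use the Hellinger exponential inequality and code-length argument of [15], [16], comparisons between divergences of the kind found in [17], Assouad's method [18], and the representation of a Markov chain by independent arrays [19].

## III. Estimating the Causal Measure

### A. The Need for a Probabilistic Guarantee

We first show that (1), and any other sublinear bound, must fail on some sequences.

**Proposition 1.** *For binary $X$ and $Y$ there are reference classes and predictors with $M_c=\log2$, $M_r=0$ and $c_i\le\log3$ that satisfy (2) on every sequence and have the following property. For $n\ge3$, every sequential estimator has*

$$
\sum_{i=1}^n|\hat C_i-C_i^*|\ge\frac1{16}\Big\lfloor\frac{n-1}2\Big\rfloor
$$

*on some sequence. The same lower bound holds for $CR(n)$, with positive probability, under a process whose distributions lie in the reference classes.*

The proof is in Appendix B. In this example the right side of (1) is $O(\sqrt n)$. The gap in the argument of [1] is in its Lemma 2, which bounds a sum of per-round suprema by a supremum over sequences. That step is not valid when changing a symbol changes later predictions.

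### B. Upper Bounds

Let $\varphi(a,b)=a\log(a/b)-a+b$, so that $C_i=\sum_x\varphi(p_i(x),q_i(x))$. Given floors $\gamma_i\in(0,1]$, we use

$$
\hat C_i=\sum_x\varphi\big(\hat p_i(x),\,\hat q_i(x)\vee\gamma_i\big). \tag{4}
$$

This is exactly the estimator of [1] whenever $\hat q_i\ge\gamma_i$. Context tree weighting satisfies $\hat q_i\ge1/(ki)$ by [6, eq. (28)], so the two estimators agree for that predictor if $\gamma_i\le1/(ki)$.

**Theorem 1.** *Let the process be arbitrary, and suppose $E\rho_n^{(c)}\le M_c$ and $E\rho_n^{(r)}\le M_r$. Use (4) with $\gamma_i=\gamma$, and put $R=M_r+nk\gamma$ and $L=2+\log(1/\gamma)$. Then*

$$
E\,CR(n)\le4\sqrt{I_n\Lambda(I_n)M_c}+3\sqrt{(I_n\wedge n)R}+5R+2LM_c. \tag{5}
$$

All theorems are proved in Appendix C. The estimator does not need to know $I_n$. Taking $\gamma=M_c/(nk)$ and using $I_n\Lambda(I_n)\le nk$ gives the following.

**Corollary 1.** *For fixed $k$ and $1\le M_c,M_r\le n$, we have $E\,CR(n)=O(\sqrt{n(M_c+M_r)})$. In particular, sublinear prediction regrets alone imply sublinear expected causality regret.*

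The corresponding corollary in [1] requires both (2) and a bounded log ratio.

An attractive feature of (1) is that its right side can be computed from the data. To retain this feature, define

$$
v(a,b)=\big(2+(\log(a/b))_+\big)\varphi(a,b),\qquad \hat V_i=\sum_xv\big(\hat p_i(x),\hat q_i(x)\vee\gamma_i\big).
$$

Define $V_i$ in the same way from $p_i$ and $q_i$, and let $L_i=2+\log(1/\gamma_i)$.

**Theorem 2.** *Suppose that $\rho_n^{(c)}\le M_c(n)$ and $\rho_n^{(r)}\le M_r(n)$ almost surely for all $n$. Fix $\delta\in(0,1)$, use (4) with $\gamma_i=\delta/(ki(i+1))$, and put*

$$
B_n=\tfrac52\big(M_c(n)+M_r(n)\big)+15\log(4/\delta).
$$

*Then with probability at least $1-\delta$, simultaneously for all $n$,*

$$
CR(n)\le5\Big(B_n\sum_{i=1}^n(V_i\wedge\hat V_i)\Big)^{1/2}+9L_nB_n+8. \tag{6}
$$

*If the floors are inactive for $\hat q$, then $\sum_{i\le n}\hat V_i\le2\|\vec c_n\|_2^2$.*

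The gain over $\|\vec c_n\|_2^2$ can be arbitrarily large. Consider the perturbed cross copying example of [1] with small noise $\epsilon$, and evaluate both quantities at the true distributions without a floor. Then $c_i\ge\log(2-2\epsilon)$ in every round after the second, whereas $EV_i=O(\epsilon\log^2(1/\epsilon))$. If there is no influence at all, then $\sum_iV_i\le2$, and (6) gives $CR(n)=O(\log^2n)$ for predictors with logarithmic regret.

**Remark 1.** The hindsight comparator is also covered when the reference classes are finite and contain the true distributions. Suppose there are $N$ reference pairs, and compute $C_i^*$ with the floor in (4). The best pair has nonpositive realized regrets. A union bound over pairs in the proof of Theorem 2 therefore shows that $\sum_i|C_i^*-C_i|$ obeys (6), with $V_i$ in the sum and $B_n=15\log(4N/\delta)$. The triangle inequality then bounds the left side of (1) with probability at least $1-2\delta$.

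### C. The Minimax Causality Regret

Consider a family $\mathcal P$ of laws of $W^n$, with $|\mathcal X|=k$ and any finite $\mathcal Y$ and $\mathcal Z$. Call it *admissible* for $(I,M_c,M_r)$ if every member has $I_n\le I$, and a single pair of predictors has $\rho_n^{(c)}\le M_c$ and $\rho_n^{(r)}\le M_r$ almost surely under every member.

**Theorem 3.** *For all $n,k\ge2$, $0<I\le n\log k$ and $M_c,M_r\ge1$,*

$$
\sup_{\mathcal P\ \mathrm{admissible}}\ \inf_{\hat C}\ \sup_{P\in\mathcal P}E\,CR(n)\ \asymp\ \min\Big\{I,\ \sqrt{I\Lambda(I)M_c}+\sqrt{(I\wedge n)M_r}+M_r\Big\}, \tag{7}
$$

*with absolute constants. This holds whether the infimum is over sequential or retrospective estimators.*

Thus the two predictors enter differently: the factor $\Lambda(I)$ multiplies only the complete regret. The term $\sqrt{(I\wedge n)M_r}$ is needed even when $p_i$ is known exactly. It is the cost that assumption (2) excludes.

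## IV. Stationary Markov Processes

Let $|\mathcal X|,|\mathcal Y|\ge2$ and $A=|\mathcal X||\mathcal Y||\mathcal Z|$. Let $\mathcal M_d$ be the class of all stationary Markov laws of order $d\ge1$ for $W$, and put $S=A^d$. We assume neither irreducibility nor a lower bound on the transition probabilities. The restricted distribution may have infinite order.

The Krichevsky–Trofimov assignment [20] for $W$ has regret $O(S\log(2+n/S))$ for fixed $A$. By the chain rule, this also bounds the expected regrets of its complete and restricted conditionals. Corollary 1, or the zero estimator when the regret exceeds $n$, then gives a sequential estimator with

$$
E\,CR(n)=O\big(\sqrt{Sn\log(2+n/S)}\big). \tag{8}
$$

By Theorem 3, the logarithm cannot be removed using only these regret bounds. We remove it by fitting the joint chain from all of $W$ and then filtering out $Y$.

For $i>d$, say that the context $W_{i-d}^{i-1}$ *emits* $W_i$. For a context $s$ and $j\ge0$, let $N_w$ be the number of occurrences of $w$ among the first $2^j-1$ emissions of $s$, and set

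$$
\hat\theta_{s,j}(w)\propto\big(1+\lfloor\sqrt{N_w}\rfloor\big)^2. \tag{9}
$$

For a vector $\mathbf j=(j_s)$, let $\hat\theta^{\mathbf j}$ be the kernel with rows $\hat\theta_{s,j_s}$. Let $J_i(s)$ be the largest $j$ such that $s$ has emitted at least $2^j-1$ symbols before time $i$.

For a positive kernel $\vartheta$, let $P^\vartheta$ be the chain with that kernel and uniform $W^d$. Let $C_i^\vartheta$ be (4), evaluated at the complete and restricted distributions of $P^\vartheta$ with $\gamma_i=S/n$. The forward recursion computes these distributions. For $n>S$ our estimators are

$$
\hat C_i^{\rm ret}=C_i^{\vartheta}\ \text{ with }\vartheta=\hat\theta^{J_{n+1}},\qquad \hat C_i^{\rm seq}=C_i^{\vartheta}\ \text{ with }\vartheta=\hat\theta^{J_i}.
$$

For $n\le S$ both output zero.

**Theorem 4.** *Let $n\ge2$.*

*(a) With constants depending only on $A$, and with the infimum over retrospective estimators,*

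$$
\inf_{\hat C}\sup_{P\in\mathcal M_d}E\,CR(n)\asymp\min\{n,\sqrt{Sn}\}.
$$

*The estimator $\hat C^{\rm ret}$ attains this order.*

*(b) The sequential estimator $\hat C^{\rm seq}$ satisfies $\sup_{P\in\mathcal M_d}E\,CR(n)\le c(A,d)\sqrt n$. Hence, for fixed alphabets and order, the sequential minimax causality regret is $\Theta(\sqrt n)$.*

The theorem covers the bidirectional example of [1], where finite order restricted predictors are biased and a partial measure is estimated instead. The full causal measure can be estimated there at the optimal rate.

## V. Discussion

We have characterized the causality regret that two prediction regrets guarantee, given a computable bound along the observed path, and found the minimax rate for Markov processes. The guarantees are probabilistic, as Proposition 1 requires, and we have not optimized their constants.

Two questions remain. Theorem 3 concerns the worst family with given parameters, and Theorem 4 shows that a particular family can be easier. A characterization for each family would be of interest. Also, for sequential estimators with growing $d$, our bounds leave a gap between $\sqrt{Sn}$ and (8), because the constant in Theorem 4(b) grows quickly with $d$.

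## Appendix A. Useful Lemmas

We begin with some facts about $\varphi$.

**Lemma 1.** *Let $a,b>0$, $u=\log(a/b)$ and $\varphi=\varphi(a,b)$.*

1. *$(\sqrt a-\sqrt b)^2\le\varphi$.*
2. *$au^2\le(2+u_+)\varphi$, and hence $|u|\le\sqrt{2\varphi/a}+\varphi/a$.*
3. *Off the diagonal, the continuous function $F(\alpha,\beta)=\sqrt{\varphi(\alpha^2,\beta^2)}$ satisfies*
$$|\partial_\alpha F|^2\le2+2(\log(\alpha/\beta))_+,\qquad |\partial_\beta F|\le\sqrt2\,(\alpha\vee\beta)/\beta.$$
4. *$v(a,b)\le2(a\vee b)u^2$.*

*Proof.* Part 1 follows from $u\ge2(1-\sqrt{b/a})$.

For part 2, write $\varphi/a=u-1+e^{-u}$. This is at least $u^2/2$ for $u\le0$. For $u\ge0$,
$$(2+u)(u-1+e^{-u})-u^2=u-2+(2+u)e^{-u}.$$
The right side vanishes at zero and has derivative $1-(1+u)e^{-u}\ge0$. Solving the resulting quadratic inequality gives the bound on $|u|$.

For part 3, put $a=\alpha^2$ and $b=\beta^2$. Then $\partial_\alpha F=\alpha u/F$ and $\partial_\beta F=(b-a)/(\beta F)$. Now use part 2 and
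$$\varphi=\int_b^a\frac{a-t}{t}\,dt\ge\frac{(a-b)^2}{2(a\vee b)}.$$

For part 4, use $\varphi=\int_b^a\log(t/b)\,dt\le(a\vee b)u^2/2$, together with $\varphi\le au$ for $u\ge0$. ∎

We next bound the error in a single round. Let $\omega(b,\hat b)=(\sqrt b-\sqrt{\hat b})^2/(b\vee\hat b)\in[0,1]$, with $\omega(0,0)=0$. Put $\omega_i(x)=\omega(q_i(x),\hat q_i(x))$ and

$$
e_i=h^2(p_i,\hat p_i)+h^2(q_i,\hat q_i)+\sum_xp_i(x)\omega_i(x),\qquad \mathcal E_n=\sum_{i\le n}e_i.
$$

The effect of the floor on the true measure is bounded by

$$
\zeta_i=\sum_x\big|\varphi(p_i(x),q_i(x))-\varphi(p_i(x),q_i(x)\vee\gamma_i)\big|.
$$

**Lemma 2.** *For any distributions $\hat p_i,\hat q_i$, however chosen, the estimate (4) satisfies*

$$
|\hat C_i-C_i|\le5\sqrt{(V_i\wedge\hat V_i)e_i}+9L_ie_i+\zeta_i.
$$

*Moreover, $E\zeta_i\le2k\gamma_i$.*

*Proof.* Fix $i$ and $x$ and drop them from the notation. Let $\alpha,\hat\alpha,\beta,\hat\beta$ be the square roots of $p,\hat p,q\vee\gamma,\hat q\vee\gamma$. Put $\omega'=\omega(\beta^2,\hat\beta^2)$ and

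$$
\varepsilon=(\alpha-\hat\alpha)^2+(\beta-\hat\beta)^2+\alpha^2\omega'.
$$

Applying a common floor increases neither the difference of square roots nor $\omega$, so $\sum_x\varepsilon\le e_i$. Let $F,v$ and $\hat F,\hat v$ denote the values at the true and the estimated floored pair. By Cauchy–Schwarz it suffices to show

$$
|F^2-\hat F^2|\le5\sqrt{(v\wedge\hat v)\varepsilon}+9L\varepsilon. \tag{10}
$$

Let $m_0=\max(\alpha,\beta,\hat\beta)$ and $m=m_0\vee\hat\alpha$. Note that $\varepsilon\ge(\alpha-\hat\alpha)^2+m_0^2\omega'$. Both $F^2$ and $\hat F^2$ lie in $[0,Lm^2]$, which proves (10) if $\varepsilon\ge m^2/9$.

Suppose instead that $\varepsilon<m^2/9$, and consider the rectangle with opposite corners $(\alpha,\beta)$ and $(\hat\alpha,\hat\beta)$. Its sides are shorter than $m/3$, so each of its points has $\alpha'\vee\beta'\in(2m/3,m]$. In particular $m_0>2m/3$. This gives $\sqrt{\omega'}<1/2$, so $\beta/\hat\beta\in(1/2,2)$. Consequently the function
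$$\lambda=2+2\log\frac{\alpha'\vee\beta'}{\beta'}$$
varies by at most $2\log3<3$ on the rectangle. Let $\lambda_0\in[2,L]$ be its minimum there.

By convexity, $|\log(\beta/\hat\beta)|=-\log(1-\sqrt{\omega'})\le(2\log2)\sqrt{\omega'}$. Moving first $\beta$ and then $\alpha$, Lemma 1(3) yields

$$
|F-\hat F|\le2m_0\sqrt{\omega'}+\sqrt{\lambda_0+3}\,|\alpha-\hat\alpha|\le\sqrt{(\lambda_0+7)\varepsilon}\le\sqrt{5\lambda_0\varepsilon}.
$$

Now (10) follows from $|F^2-\hat F^2|=2(F\wedge\hat F)|F-\hat F|+(F-\hat F)^2$ and $\lambda_0(F\wedge\hat F)^2\le v\wedge\hat v$.

Finally, a term of $\zeta_i$ vanishes unless $q<\gamma$. In that case it is at most $p\log(\gamma/q)+\gamma$. By (3), its conditional mean is at most $q\log(\gamma/q)+\gamma\le2\gamma$. ∎

The sum $\mathcal E_n$ is controlled by the realized regrets.

**Lemma 3.** *For any predictors and $z>0$, with probability at least $1-3e^{-z}$,*

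$$
\mathcal E_n\le\tfrac52\big(\rho_n^{(c)}+\rho_n^{(r)}\big)+15z\quad\text{for all }n.
$$

*Proof.* Consider the three sums

$$
\begin{aligned}
U_n^{(1)}&=\sum_{i\le n}\tfrac12h^2(p_i,\hat p_i)-\tfrac12\rho_n^{(c)},\\
U_n^{(2)}&=\sum_{i\le n}\Big[\tfrac15h^2(q_i,\hat q_i)+\tfrac14\omega_i(X_i)\Big]-\tfrac12\rho_n^{(r)},\\
U_n^{(3)}&=\sum_{i\le n}\Big[\tfrac15\sum_xp_i(x)\omega_i(x)-\tfrac14\omega_i(X_i)\Big].
\end{aligned}
$$

The process $\exp U^{(1)}$ is an $\mathcal F$-supermartingale because $\sum_x\sqrt{p_i\hat p_i}=1-h^2(p_i,\hat p_i)/2$. So is $\exp U^{(3)}$, because $e^{-t/4}\le1-t/5$ on $[0,1]$.

Next, $e^{t/4}\le1+3t/10$ on $[0,1]$ and $\sqrt{q_i\hat q_i}\,\omega_i\le(\sqrt{q_i}-\sqrt{\hat q_i})^2$. Therefore

$$
\sum_x\sqrt{q_i\hat q_i}\,e^{\omega_i/4}\le1-\tfrac15h^2(q_i,\hat q_i),
$$

and $\exp U^{(2)}$ is a $\mathcal G$-supermartingale.

By Ville's inequality, applied in the appropriate filtration, each of the three sums ever exceeds $z$ with probability at most $e^{-z}$. Adding them cancels $\omega_i(X_i)$ and proves the claim. ∎

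For Theorem 4 we need a version of Lemma 3 in which the model is chosen after seeing the data. Let $\mathcal E_i(\vartheta)$ be $\mathcal E_i$ for the two conditionals of $P^\vartheta$, and let $\rho_i(\vartheta)=\log(P(W^i)/P^\vartheta(W^i))$.

**Lemma 4.** *Let $\hat\vartheta$ be a random positive kernel with finitely many values and Shannon entropy $H(\hat\vartheta)$. Let $\tau\le n$ be any random time, not necessarily a stopping time. Then, with an absolute constant,*

$$
E\,\mathcal E_\tau(\hat\vartheta)\lesssim E\big[\rho_\tau(\hat\vartheta)_+\big]+H(\hat\vartheta)+1.
$$

*Proof.* Fix $\vartheta$, and define $p_i,q_i$ arbitrarily on $P$-null histories. Let $\rho'_i$ be either of the two realized regrets of the conditionals of $P^\vartheta$. Under $P^\vartheta$, the process $\exp\rho_i'$ is a martingale of mean one in the corresponding filtration.

For an integer $y\ge1$, consider the event that $\rho_i(\vartheta)\le y$ and $\rho_i'>2y+z$ for some $i\le n$. Split it into cylinders according to the first such $i$. On each cylinder $P\le e^yP^\vartheta$. By Ville's inequality under $P^\vartheta$, the event has $P$-probability at most $e^{-y-z}$. Summing over $y$ shows that, with probability at least $1-e^{-z}$,

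$$
\rho_i'\le2\rho_i(\vartheta)_++2+z\quad\text{for all }i\le n.
$$

Put $\Delta(\vartheta)=\max_{i\le n}[\mathcal E_i(\vartheta)-10\rho_i(\vartheta)_+]$. With Lemma 3 we obtain $P(\Delta(\vartheta)>10+20z)\le5e^{-z}$. Hence $Ee^{\Delta(\vartheta)/40}\le c_0$ for an absolute constant $c_0$.

Let $\pi$ be the probability mass function of $\hat\vartheta$. Then

$$
E\big[\pi(\hat\vartheta)e^{\Delta(\hat\vartheta)/40}\big]\le\sum_\vartheta\pi(\vartheta)Ee^{\Delta(\vartheta)/40}\le c_0.
$$

Jensen's inequality gives $E\Delta(\hat\vartheta)\le40(H(\hat\vartheta)+\log c_0)$, which proves the lemma. ∎

The last lemma takes the place of a mixing assumption. It says that a nonzero visit count has an essentially deterministic order of magnitude.

**Lemma 5.** *Fix a stationary finite Markov chain, a state $s$ and $n\ge1$. Let $N_t$ count the visits to $s$ at times $1,\dots,t$. There is $\mu>0$ such that, for $1\le t\le n$ and $j\ge1$,*

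$$
P\big(\lfloor\log_2(1+N_t)\rfloor=j\big)\le2\sqrt{n/t}\;2^{-|j-\log_2\mu|/2}.
$$

*Proof.* We may assume that $s$ has positive stationary probability. Let $T_1,T_2,\dots$ be its i.i.d. return times, and set $\mu=n/E[T_1\wedge n]$.

The count $N_t$ is stochastically dominated by the first $\nu$ with $\sum_{l\le\nu}(T_l\wedge n)\ge n$. That sum is at most $2n$, so Wald's identity gives $EN_t\le2\mu$.

Let $\sigma$ be the time of the first visit to $s$. By stationarity, $P(\sigma=r)$ is nonincreasing in $r$. The second factor in the sum below is nondecreasing in $r$, so Chebyshev's sum inequality gives

$$
\begin{aligned}
P(1\le N_t\le m)&=\sum_{r=1}^tP(\sigma=r)\,P(T_1+\dots+T_m>t-r)\\
&\le\frac1tE[(T_1+\dots+T_m)\wedge t]\le\frac{mn}{\mu t}.
\end{aligned}
$$

The event in the lemma implies $2^{j-1}\le N_t\le2^{j+1}$. Its probability is therefore at most each of $1$, $4\mu2^{-j}$ and $2^{j+1}n/(\mu t)$. The claim follows from $1\wedge x\le\sqrt x$. ∎

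## Appendix B. Proof of Proposition 1

Let $Z$ be constant. Under $P_0$, all $X_i$ and $Y_i$ are independent fair bits. Under $P_1$, the variables $X_1,Y_1,Y_2,\dots$ are independent fair bits, and for $i\ge2$ the bit $X_i$ is $Y_{i-1}$ flipped independently with probability $1/4$.

Under both laws $q_i$ is uniform. Take this as the restricted predictor and as the only restricted reference. Then $M_r=0$ and the left side of (2) vanishes. Take the two complete distributions as references, and their equally weighted Bayes mixture as predictor. Then $M_c=\log2$ and $c_i\le\log3$.

For $i\ge2$ the causal measure is $0$ under $P_0$ and $\kappa=\frac34\log\frac32+\frac14\log\frac12>\frac18$ under $P_1$. Put $m=\lfloor(n-1)/2\rfloor$ and consider two sequences.

- The first has $x_i=y_{i-1}$ for all $i\ge2$. Its best reference is $P_1$.
- The second agrees with the first through time $m+1$ and has $x_i\ne y_{i-1}$ afterwards. Its best reference is $P_0$, since $(3/2)^m(1/2)^{n-1-m}<1$.

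A sequential estimator gives the same outputs on both at times $2,\dots,m+1$. It therefore has error at least $m\kappa/2$ on one of them. Both laws have full support, which gives the statement for $CR(n)$. ∎

## Appendix C. Proof of Theorems

### A. Proof of Theorem 1

Write $\langle f\rangle=\sum_{i\le n}\sum_xEf_i(x)$ and suppress $i$ and $x$. Put $r=\hat q\vee\gamma$ and $\iota=E[\varphi(p,q)\mid\mathcal G_{i-1}]$. Since $\varphi(q,r)\le\varphi(q,\hat q)+\gamma$,

$$
\langle\iota\rangle=I_n,\qquad\langle\varphi(p,\hat p)\rangle\le M_c,\qquad\langle\varphi(q,r)\rangle\le R.
$$

We use the identity

$$
\varphi(p,r)-\varphi(p,q)=\varphi(q,r)+(p-q)\log(q/r). \tag{11}
$$

Where $q=0$ we have $p=0$ almost surely, and the last term is read as zero.

*Replacing the restricted distribution.* Let $a=E[|p-q|\mid\mathcal G_{i-1}]$. By (3), $p/q$ is conditionally a probability density. Hence $a\le2q$, and Pinsker's inequality gives $a^2\le2q\iota$. Because $r$ is $\mathcal G_{i-1}$-measurable, (11) and Lemma 1(2) give

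$$
\begin{aligned}
E\big[|\varphi(p,r)-\varphi(p,q)|\,\big|\,\mathcal G_{i-1}\big]
&\le\varphi(q,r)+a\Big(\sqrt{2\varphi(q,r)/q}+\varphi(q,r)/q\Big)\\
&\le2\sqrt{(\iota\wedge2q)\,\varphi(q,r)}+3\varphi(q,r).
\end{aligned}
$$

By Cauchy–Schwarz and $\langle q\rangle=n$,

$$
\langle|\varphi(p,r)-\varphi(p,q)|\rangle\le3\sqrt{(I_n\wedge n)R}+3R. \tag{12}
$$

*Replacing the complete distribution.* Let $\lambda=2+\log(1/r)\le L$ and $g=|\sqrt p-\sqrt{\hat p}|$. By Lemma 1(3),

$$
|\varphi(\hat p,r)-\varphi(p,r)|\le2g\sqrt{\lambda\varphi(p,r)}+Lg^2. \tag{13}
$$

Lemma 1(1) gives $\langle g^2\rangle\le M_c$. By (3) and (11), $\langle\lambda\varphi(p,r)\rangle\le\langle\lambda\iota\rangle+LR$. To bound $\langle\lambda\iota\rangle$, write $\lambda=2+\log(1/q)+\log(q/r)$.

Since $p\le1$, we have $\iota\le q\log(1/q)\le\sqrt q$. Jensen's inequality, with $\langle1\rangle=nk$, gives

$$
\langle\iota\log(1/q)\rangle\le2\langle\iota\log(1/\iota)\rangle\le2I_n\log(nk/I_n).
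$$

The term $\iota\log(q/r)$ is positive only if $q>r\ge\gamma$. In that case $\iota\le Lq$ and $\log(q/r)\le1+\varphi(q,r)/q$. Thus $\langle\iota\log(q/r)\rangle\le I_n+LR$. Altogether,

$$
\langle\lambda\varphi(p,r)\rangle\le3I_n\Lambda(I_n)+2LR.
$$

Applying Cauchy–Schwarz to (13) now gives

$$
\begin{aligned}
\langle|\varphi(\hat p,r)-\varphi(p,r)|\rangle&\le2\sqrt{3I_n\Lambda(I_n)M_c}+2\sqrt{2RLM_c}+LM_c\\
&\le4\sqrt{I_n\Lambda(I_n)M_c}+2R+2LM_c.
\end{aligned}
$$

Adding (12) proves (5). ∎

### B. Proof of Theorem 2

Lemma 3 with $z=\log(4/\delta)$ shows that $\mathcal E_n\le B_n$ for all $n$, except with probability at most $3\delta/4$. By Lemma 2, $\sum_{i\ge1}E\zeta_i\le2\delta$. Hence $\sum_i\zeta_i\le8$ except with probability at most $\delta/4$.

Outside these two events, sum Lemma 2 over $i\le n$ and use Cauchy–Schwarz and $L_i\le L_n$. This proves (6). The comparison with $\|\vec c_n\|_2^2$ follows from Lemma 1(4). ∎

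### C. Proof of Theorem 3

*Upper bound.* The zero estimator has risk at most $I$. This settles the case $M_c\Lambda(I)>I$. Otherwise apply Theorem 1 with $\gamma=M_c/(nk)$, so that $R=M_r+M_c$. The function $t\Lambda(t)$ increases on $[0,nk]$, and

$$
LM_c\le2M_c\Lambda(I)+M_c\log(I/M_c)\le3\sqrt{I\Lambda(I)M_c}.
$$

So (5) is at most a constant times the second entry of the minimum in (7).

*Setup for the lower bound.* We construct three families. In each, $Z$, $X_1$ and $Y_n$ are constant, and the pairs $(Y_{i-1},X_i)$, $2\le i\le n$, are independent. Thus $p_i$ is the law of $X_i$ given $Y_{i-1}$, and $q_i$ is its marginal law. To check admissibility we use that a uniform Bayes mixture of $N$ predictors has regret at most $\log N$.

In the first two families, given $m$ rounds and a budget $M\ge1$, we split the rounds into $\lfloor M\rfloor\wedge m$ blocks of size at most $1+2m/M$. Each block has an unknown sign $\sigma$. The mixture over all signs has regret at most $M$.

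Let $P,P'$ differ only in the sign of the block containing $i$. Suppose they give the same probability to an event $G$ on which their causal measures at time $i$ differ by at least $g$. Suppose also that $D(P(\cdot|G)\|P'(\cdot|G))\le1/2$. The triangle inequality and Pinsker's inequality give, for every retrospective estimator,

$$
E|\hat C_i-C_i|+E'|\hat C_i-C_i'|\ge g\sum_{w^n\in G}(P\wedge P')(w^n)\ge\tfrac12gP(G). \tag{14}
$$

We will average (14) over uniform signs. For $\eta\le1/5$, the divergence between the Bernoulli laws with parameters $(1\pm\eta)/2$ is at most $3\eta^2$.

*Family 1: only the complete distribution is unknown.* Choose $\epsilon\in(0,1/2]$ with $2n\epsilon\ell=I$, where $\ell=\log(k/\epsilon)$. This is possible by continuity, since $I\le n\log k$. As $\ell\ge\log4$, we have $\Lambda(I)=1+\ell-\log(2\ell)\le\ell$.

Use $m=n-1$, $M=M_c$ and $\eta=\frac15\big(1\wedge\sqrt{M_c/(n\epsilon)}\big)$. With probability $1-\epsilon$, set $Y_{i-1}=X_i=0$. Otherwise let $Y_{i-1}=(a,\xi)$ be uniform on $\{1,\dots,k-1\}\times\{\pm1\}$. In that case let $X_i=a$ with probability $(1+\sigma\xi\eta)/2$, and $X_i=0$ with the remaining probability.

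The restricted distribution is known: $q_i(0)=1-\epsilon/2$ and $q_i(a)=\epsilon/(2k-2)$. Also

$$
I_n\le\sum_iH(X_i)\le\frac{n\epsilon}2\log\frac{2ek}{\epsilon}\le2n\epsilon\ell=I,
$$

so the family is admissible.

On $G=\{Y_{i-1}\ne0\}$, flipping the sign changes $C_i$ by

$$
\eta\log\frac{(k-1)(2-\epsilon)}{\epsilon}\ge\frac{\eta\ell}2.
$$

The conditional divergence is at most $3\eta^2(1+2n\epsilon/M_c)\le9/25$. By (14), the minimax risk is at least a constant times $n\epsilon\ell\eta$, and hence at least a constant times

$$
I\wedge\sqrt{I\Lambda(I)M_c}. \tag{15}
$$

This proves the theorem when $I\le1$. From now on assume $I>1$.

*Family 2: only the restricted distribution is unknown.* Use $m=\lfloor I\rfloor\wedge(n-1)\ge(I\wedge n)/2$, $M=M_r$ and $\eta=\frac15(1\wedge\sqrt{M_r/m})$. In $m$ rounds let $X_i=Y_{i-1}$ be Bernoulli with parameter $(1+\sigma\eta)/2$. In the other rounds let both be zero. The complete distribution is known, and $I_n\le m\log2\le I$.

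Here $C_i=-\log q_i(Y_{i-1})$, so a flip changes $C_i$ by at least $2\eta$ on every path. The divergence is at most $3\eta^2(1+2m/M_r)\le9/25$. Taking $G$ to be the whole space in (14), the minimax risk is at least a constant times

$$
(I\wedge n)\wedge\sqrt{(I\wedge n)M_r}. \tag{16}
$$

*Family 3: large restricted regret.* Suppose $I\wedge M_r>3n$, and put $K=\lfloor e^{(I\wedge M_r)/n}\rfloor\in[20,k]$. Each round has an unknown letter $\sigma_i$ among $K$ fixed letters. Let $X_i=Y_{i-1}$ equal $\sigma_i$ with probability $1/2$, and otherwise be uniform on the other $K-1$ letters. The complete distribution is known. Both $I_n$ and the restricted regret of the mixture are at most $n\log K\le I\wedge M_r$.

Under independent uniform $\sigma_i$, and given all the data, $C_i$ equals $\log2$ or $\log(2K-2)$ with probability $1/2$ each. The minimax risk is therefore at least $\frac12(n-1)\log(K-1)$, which is at least a constant times

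$$
I\wedge M_r. \tag{17}
$$

If instead $I\wedge M_r\le3n$, the lower bound (17) already follows from (16).

Finally, if $M_r\le I\wedge n$, then (16) equals $\sqrt{(I\wedge n)M_r}$. Otherwise $\sqrt{(I\wedge n)M_r}\le M_r$. In either case the sum of (15), (16) and (17) is at least half the right side of (7). ∎

### D. Proof of Theorem 4

Implied constants depend only on $A$ unless stated otherwise. For $n\le S$ the zero estimator has risk at most $n\log k$. In the upper bounds we therefore assume $n>S\ge4^d$.

*Step 1: one row of the kernel.* Let $\theta$ be the true kernel. Realize the chain by giving each context $s$ an independent infinite i.i.d. list with law $\theta_s$, from which its emissions are read in order. Then (9) is defined for all $s$ and $j$.

Fix $s$ and $j$, drop them from the notation, and put $m=2^j$. Let $N_w(t)$ count $w$ among the first $t$ entries of the list. Put $a_w=\sqrt{m\theta(w)}$ and

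$$
\Xi=\Xi_{s,j}=1+\max_w\max_{t<2m}\frac{|N_w(t)-t\theta(w)|}{1+a_w}.
$$

A binomial variable with mean $b$ has eighth central moment $O(b+b^4)$. Doob's maximal inequality therefore gives $E\Xi^8\lesssim1$.

Let $K_w=1+\lfloor\sqrt{N_w(m-1)}\rfloor$. We have $|N_w(m-1)-a_w^2|\le\Xi(1+a_w)+1$. Treating $a_w\ge1$ and $a_w<1$ separately, we obtain

$$
|K_w-a_w|\le4\Xi. \tag{18}
$$

Also $\sqrt m\le\|K\|_2\le\sqrt m+\sqrt A$. Thus $y_w=\sqrt{m\hat\theta(w)}=K_w\sqrt m/\|K\|_2$ satisfies $y_w\gtrsim1$ and $|y_w-K_w|\le\sqrt A$. Hence $|y_w-a_w|\lesssim\Xi$ and $1+a_w\lesssim\Xi y_w$. For $t<2m$ it follows that

$$
m|\theta(w)-\hat\theta(w)|\lesssim\Xi^2y_w,\qquad|N_w(t)-t\hat\theta(w)|\lesssim\Xi^2y_w.
$$

Using $\log x\le x-1$ and $\sum_w(\theta(w)-\hat\theta(w))=0$, we conclude that

$$
\sum_wN_w(t)\log\frac{\theta(w)}{\hat\theta(w)}\le\sum_w\big(N_w(t)-t\hat\theta(w)\big)\frac{m(\theta(w)-\hat\theta(w))}{y_w^2}\lesssim\Xi^4. \tag{19}
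$$

*Step 2: the whole kernel.* Let $\tau_{\mathbf j}$ be the last time $i\le n$ by which every context $s$ has emitted fewer than $2^{j_s+1}$ symbols. We claim that every random vector $J$ with finitely many values satisfies

$$
E\,\mathcal E_{\tau_J}(\hat\theta^J)\lesssim\sum_s\Gamma_s,\qquad\text{where }\Gamma_s=\sum_j\sqrt{P(J(s)=j)}\ge1. \tag{20}
$$

By Cauchy–Schwarz, $E\,\Xi_{s,J(s)}^4\lesssim\Gamma_s$. The uniform initial distribution contributes at most $\log S$ to the log likelihood ratio. So (19) gives

$$
E\big[\rho_{\tau_J}(\hat\theta^J)_+\big]\lesssim\log S+\sum_s\Gamma_s\lesssim\sum_s\Gamma_s.
$$

For the fixed true kernel, row $s$ of $\hat\theta^J$ is a function of $J(s)$ and the integers $K_w-\lfloor a_w\rfloor$, evaluated at $j=J(s)$. We have $H(J(s))\le\Gamma_s$, because $x\log(1/x)\le\sqrt x$. An integer variable $U$ has $H(U)\le\log3+E|U|$, by comparison with the distribution $2^{-|u|}/3$. By (18), therefore, $H(\hat\theta^J)\lesssim\sum_s\Gamma_s$. Lemma 4 now proves (20).

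We also need a moment bound on $V_i$. For $a,b\le1$ we have $v(a,b)\le2b+a(2+\log(1/b))^2$. Jensen's inequality and (3) give

$$
EV_i^2\le8k^2+2E\sum_xq_i(x)\big(2+\log(1/q_i(x))\big)^4\lesssim1. \tag{21}
$$

*Step 3: the retrospective estimator.* Take $J=J_{n+1}$, for which $\tau_J=n$. Apply Lemma 5 to the chain of contexts with $t=n-d\ge n/2$. It gives $\Gamma_s\lesssim1$, so $E\,\mathcal E_n(\hat\theta^J)\lesssim S$ by (20). Lemma 2, Cauchy–Schwarz and (21) yield

$$
E\,CR(n)\lesssim\sqrt{nS}+S\big(2+\log(n/S)\big)+S\lesssim\sqrt{nS}.
$$

*Step 4: the sequential estimator.* Let $\mathcal T_{\mathbf j}=\{i\le n:J_i=\mathbf j\}$ and $\bar P(\mathbf j)=\frac1n\sum_{i\le n}P(J_i=\mathbf j)$. Every $i\in\mathcal T_{\mathbf j}$ satisfies $i\le\tau_{\mathbf j}$. By (20) with the constant vector $J=\mathbf j$, and by (21) with Cauchy–Schwarz,

$$
E\sum_{i\in\mathcal T_{\mathbf j}}e_i\lesssim S,\qquad E\sum_{i\in\mathcal T_{\mathbf j}}V_i\lesssim n\sqrt{\bar P(\mathbf j)}.
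$$

There are at most $(1+\log_2n)^S$ possible vectors $\mathbf j$. Summing Lemma 2 over each $\mathcal T_{\mathbf j}$ gives

$$
E\,CR(n)\lesssim\sqrt{nS}\sum_{\mathbf j}\bar P(\mathbf j)^{1/4}+S(2+\log n)(1+\log_2n)^S.
$$

For fixed $S$ the last term is $O(\sqrt n)$. By Lemma 5 and $\frac1n\sum_{t\le n}\sqrt{n/t}\le2$, the marginals of $\bar P$ satisfy $\bar P_s(j)\le4\cdot2^{-|j-\log_2\mu_s|/2}$ for $j\ge1$. Since $\bar P(\mathbf j)\le\prod_s\bar P_s(j_s)^{1/S}$,

$$
\sum_{\mathbf j}\bar P(\mathbf j)^{1/4}\le\prod_s\sum_{j\ge0}\bar P_s(j)^{1/(4S)}.
$$

The right side is bounded in terms of $S$ alone. This proves the upper bound in (b).

*Step 5: the lower bound.* First suppose $n\ge2d$. Let $f$ on $\mathcal X$ and $g$ on $\mathcal Y$ each take the values $1$ and $-1$ on two letters and vanish elsewhere. Let $u=W_{i-d+1}^{i-2}$ be the middle of the context, which is empty if $d\le2$. For signs $(\sigma_u)$ and $0<\eta\le1/6$, put $t_u=1/3+\sigma_u\eta$ and

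$$
P\big(W_i=(x,y,z)\mid\mathcal F_{i-1}\big)=\frac1A\big(1+t_uf(x)g(Y_{i-1})f(X_{i-d})\big).
$$

Summing over $W_{i-d}$ shows that the transition matrix $Q$ on contexts is doubly stochastic. The uniform initial law is therefore stationary for every choice of signs.

The variable $Y_{i-1}$ is uniform and independent of $(W^{i-2},X_{i-1},Z_{i-1})$, so $q_i$ is uniform. Call a context *active* if $g(Y_{i-1})f(X_{i-d})\ne0$. At an active context,

$$
C_i=\frac1k\big[(1+t_u)\log(1+t_u)+(1-t_u)\log(1-t_u)\big].
$$

Flipping $\sigma_u$ changes this value by at least $2\eta/(3k)$.

Let $N_u$ count the times $d<i\le n$ whose context is active with middle $u$. Its mean $\nu_u$ does not depend on the signs, and $\sum_u\nu_u\gtrsim n$. We next bound its second moment.

All emission probabilities lie in $[1/(2A),3/(2A)]$, and $A\ge4$. Thus $Q^l(s,s')\le(3/8)^l$ for $l\le d$, and $Q^d(s,s')\ge2^{-d}/S$. We may therefore write $Q^d=2^{-d}\Pi+(1-2^{-d})Q'$, where $\Pi$ has all entries $1/S$ and $Q'$ is doubly stochastic. For $j\ge1$ and $jd\le l<(j+1)d$, apply this decomposition to the first $j-1$ blocks of $d$ steps, and the upper bound to the last $d$ steps. This gives

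$$
Q^l(s,s')\le1/S+(1-2^{-d})^{j-1}(3/8)^d.
$$

Hence $\sum_{l=1}^nQ^l(s,s')\le n/S+1+d(3/4)^d\lesssim1+n/S$. At most $A^2$ contexts have middle $u$, so $EN_u^2\lesssim\nu_u(1+n/S)$.

Let $P,P'$ differ only in $\sigma_u$. By the chain rule, $h^2(P,P')\le D(P\|P')\lesssim\eta^2\nu_u$. Cauchy–Schwarz gives

$$
\sum_{w^n}|P-P'|N_u\le h(P,P')\sqrt{2EN_u^2+2E'N_u^2}\lesssim\eta\,\nu_u\sqrt{1+n/S}.
$$

Choose $\eta=c(1+n/S)^{-1/2}$, with $c=c(A)$ small enough that $\sum_{w^n}(P\wedge P')N_u\ge\nu_u/2$. On the times counted by $N_u$, the expected errors of any estimator under $P$ and $P'$ then sum to at least a constant times $\eta\nu_u$. These sets of times are disjoint for different $u$. Averaging over signs and summing over $u$ gives

$$
\sup_{P\in\mathcal M_d}E\,CR(n)\gtrsim\eta n\asymp\min\{n,\sqrt{Sn}\}.
$$

If $n<2d$, apply this bound to $\mathcal M_{d'}\subset\mathcal M_d$ with $d'=\lfloor n/2\rfloor$. Since $A^{d'}\ge n$, it has order $n$, as required. Sequential estimators are a subclass of retrospective ones, so the lower bound in (b) follows as well. ∎

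## References

[1] G. Schamberg and T. P. Coleman, "Measuring sample path causal influences with relative entropy," arXiv:1810.05250. Statements and numbering refer to the arXiv version.

[2] G. Schamberg and T. P. Coleman, "A sample path measure of causal influence," *Proc. IEEE ISIT*, 2018, arXiv:1805.03333.

[3] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, 1969.

[4] J. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

[5] J. Etesami, A. Habibnia and N. Kiyavash, "Modeling systemic risk: A time-varying nonparametric causal inference framework," arXiv:2312.16707.

[6] J. Jiao, H. H. Permuter, L. Zhao, Y.-H. Kim and T. Weissman, "Universal estimation of directed information," *IEEE Trans. Inf. Theory*, 2013, arXiv:1201.2334.

[7] I. Kontoyiannis and M. Skoularidou, "Estimating the directed information and testing for causality," *IEEE Trans. Inf. Theory*, 2016.

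[8] G. Schamberg and T. P. Coleman, "On the bias of directed information estimators," arXiv:1902.00580.

[9] D. Tsur, O. Sabag, N. Kashyap, H. Permuter and G. Kramer, "Directed information: Estimation, optimization and applications in communications and causality," arXiv:2602.09711.

[10] H. Math, "seq2cause: One autoregressive backbone, four causal discovery tasks in event sequences," arXiv:2609.31801.

[11] F. Li, "Mutual information estimation via triangular transport maps: Finite sample guarantees and sample allocation," arXiv:2611.00471.

[12] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Inf. Theory*, 1998.

[13] M. Frey, J. H. Manton and J. Zhu, "Online prediction of stochastic sequences with high probability regret bounds," arXiv:2602.16236.

[14] Y. Han, T. Jiang and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454.

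[15] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 1991.

[16] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, 2006.

[17] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, 1995.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] P. Billingsley, "Statistical methods in Markov chains," *Ann. Math. Statist.*, 1961.

[20] R. Krichevsky and V. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 1981.
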